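# Continuous Energy-Sufficiency Filters Can Guarantee Only Half the Battery in Unknown Environments

Claude

*Autonomous unpublished manuscript*

## Abstract

A battery-powered explorer needs a safety filter that lets its mission run as long as possible and still brings it back to the charger. Retracing the outbound path achieves this without a map and gives the mission half of the battery. We prove that in unknown planar environments no deterministic filter with line-of-sight sensing can guarantee more if its closed loop depends continuously on the mission, however much memory it has. Any fixed number of binary decisions at prescribed instants leaves this limit unchanged. The result is a worst-case one and uses narrow passages, but it holds even for missions whose own trail always contains an arbitrarily short route home. The proof writes a Lefschetz number as a low-degree polynomial in the unknown parts of the map.

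Obstacles alone do not cause the loss. Consider a single-integrator robot that only has to reach a charging region in a known bounded Lipschitz domain of $\mathbb R^n$. We construct a smooth memoryless control barrier function whose energy reserve is at most $2n$ times the cost of returning from the farthest point, plus any prescribed error. No continuous filter achieves a factor below $2n-1$ in all such domains.

## 1 Introduction

Robots sent into mines, caves and damaged buildings must decide for themselves when to turn back. The simplest safe rule is to spend half of the battery and then retrace. This is wasteful, because a robot that has travelled far may still be close to its charger. One reason to build a map on the way out is to recover the second half.

Fouad, Varadharajan and Beltrame (2023) do this by placing a control barrier function (CBF) layer over a path planner. They smooth each homing path, but the path jumps whenever the planner replaces it, so separate rules are needed to admit and freeze paths. In collision avoidance, new sensor data can instead be blended into a single smooth barrier (Safari and Hoagg 2024). It is natural to ask for an energy layer of that kind: one continuous closed loop that uses the map as it grows and leaves nearly the whole battery to the mission.

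Our main result is that no such layer exists. We count the discontinuities of a filter by its number of *branches*. A Lipschitz closed loop has one branch, and $j$ binary decisions at prescribed instants give at most $2^j$. The contributions are the following.

* **Unknown maps (Theorem 2).** Every deterministic filter with line-of-sight sensing and a fixed number of branches must interrupt some mission, in some planar environment, by the time half of the battery plus an arbitrarily small amount is spent. Throughout that mission, the path already travelled contains a route home of negligible length. To do better by a fixed margin, the number of decisions must grow at least logarithmically with the size of the map (Corollary 1).
* **Known maps (Theorem 1).** For a single integrator, every known bounded Lipschitz environment admits a smooth energy CBF that depends only on position and energy. In the plane, its reserve is at most four times the cost of the longest optimal return, plus any prescribed error, regardless of the battery size and the number of obstacles.

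Section 2 reviews earlier work, and Section 3 states the problem. Section 4 treats known maps and Section 5 unknown maps. Section 6 extends both results to unicycle-type robots, and Section 7 concludes.

## 2 Related work

Energy constraints were encoded as CBFs by Notomista and Egerstedt (2021), and Fouad et al. (2023) extended this approach to unknown environments with obstacles. Later methods verify a trajectory back to the base and replace it at discrete times (Cherenson et al. 2025; Naveed et al. 2025). Uzun and Daş (2026) enlarge a backup CBF online through discrete updates. These works give sufficient conditions for safety and do not ask whether the updates can be avoided. Piecemeal exploration (Betke et al. 1995; Duncan et al. 2006) studies the cost of repeated recharging without any continuity requirement.

Topological obstructions to continuous safe feedback have been proved by Kvalheim and Koditschek (2022), Mestres and Cortés (2024), and de Sa and Ames (2026). They concern invariance or stabilization for a known system. Energy sufficiency only asks that the robot *reach* the charger, so the equilibria forced by topology can be placed inside the charging region. This is the classical way of removing critical points from an open manifold (Hirsch 1961). Theorem 1 adds control of the travel distance, using a count of generic tangencies of the kind studied by Katz (2017).

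Counting branches follows Smale (1987) and Farber (2003). The closest precedent for Theorem 2 is parametrized topological complexity (Cohen, Farber and Weinberger 2021; Farber and Weinberger 2022), where the number of continuous rules grows with the number of obstacles. There the planner is given the obstacle positions and must be continuous in them. Our filter must sense the obstacles, need not be continuous in them, and is limited by energy. The proof combines a Sperner-type labelling with the polynomial method for decision trees (Nisan and Szegedy 1994). Fixed-point theorems were used for query lower bounds by Kahn, Saks and Sturtevant (1984).

## 3 Background

### 3.1 Control barrier functions

A smooth function $h$ is a CBF on a region if, at each state of the region with $h\ge0$, some admissible input gives $\dot h\ge-\alpha(h)$, for a fixed extended class-$\mathcal K$ function $\alpha$. A locally Lipschitz controller satisfying this inequality preserves $h\ge0$ while the state remains in the region (Ames et al. 2019).

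### 3.2 Problem definition

We use the model of Fouad et al. (2023):
$$\dot x=u,\qquad \dot E=\mathcal P(u)=p_0+p_1\|u\|+p_2\|u\|^2,\qquad \|u\|\le u_{\max},$$
with $p_0,p_1,p_2>0$ and $v^*=\sqrt{p_0/p_2}\le u_{\max}$. The energy spent per unit distance is smallest at speed $v^*$. Call this minimum $c$.

We use $s=E/c$ as the clock and write $B=E_{nom}/c$ for the battery budget. As functions of $s$, trajectories are 1-Lipschitz. Conversely, every 1-Lipschitz curve can be driven with speeds at most $v^*$.

The charging region $S$ is a closed ball with centre $x_c$ and radius $\delta$, and the robot starts at $x_0\in\partial S$. An *environment* $X\subset\mathbb R^n$, $n\ge2$, is the closure of a bounded connected Lipschitz domain containing $S$. We write $R=R(X)$ for the largest shortest-path distance in $X$ from a point to $S$.

**Definition 1.** A *mission* is a piecewise affine 1-Lipschitz curve $\gamma:[0,B]\to X$ with $\gamma(0)=x_0$. A *sortie* is a 1-Lipschitz curve $\xi:[0,\tau]\to X$ with $\tau\le B$, $\xi(0)=x_0$ and $\xi(\tau)\in S$. A *filter* $F$ assigns a sortie $F(X,\gamma)$ to each environment and mission. It *serves* $\gamma$ up to $T$ if this sortie equals $\gamma$ on $[0,T]$.

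Thus filters are deterministic and energy sufficient by definition.

**Definition 2.** A point $y$ *sees* the points $z$ with $[y,z]\subset X$. A filter is *sensor-based* if the following holds whenever $\gamma$ lies in both $X$ and $X'$. If $\xi=F(X,\gamma)$ lies in $X'$, and each point of $\xi$ sees the same set in $X$ and $X'$, then $F(X',\gamma)=\xi$.

This allows perfect localization, unlimited sensing range and advance knowledge of the mission.

Missions *converge* if they converge uniformly and have a bounded number of pieces. Sorties converge if their durations converge and the curves, extended by constants, converge uniformly.

**Definition 3.** A filter has *at most $m$ branches* if for every $X$ and $\gamma$ there are $m$ curves with the following property. Every limit of sorties $F(X,\gamma_k)$, with $\gamma_k\to\gamma$, is an initial segment of one of these curves.

Taking initial segments allows the docking time to jump, as it does when a trajectory grazes $S$. No regularity in $X$ is required.

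**Lemma 1.** *Suppose that, for each fixed $X$, robot and controller form a system $\dot z=G(t,z,u_{nom})$ in a Banach space, with a fixed initial state. Here $u_{nom}$ is the commanded velocity, and $G$ is piecewise continuous in $t$ and Lipschitz in $(z,u_{nom})$. If the sortie is the position curve stopped at some visit to $S$, the filter has one branch.*

*Suppose the controller also makes at most $j$ binary decisions at prescribed instants, by arbitrary rules, each selecting a new such $G$ and a continuous reset of its memory. Then it has at most $2^j$ branches.*

*Proof.* The commanded velocities of convergent missions converge in $L^1$, so the solutions converge by Grönwall's inequality. Since $\dot E\ge p_0$, they also converge as functions of $s$. Every limit sortie is therefore an initial segment of the unstopped solution for $\gamma$. For the second claim, pass to a subsequence along which the decisions are the same. ∎

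## 4 Energy sufficiency over a known map

We first enlarge the charging region until a generic vector field reaches it almost immediately from everywhere. We then shrink it back along shortest paths and bound how much the trajectories are stretched.

### 4.1 Return field construction

A trajectory has *tangency order* $\mu\ge0$ at a point of a hypersurface if a defining function of the hypersurface has a zero of order $\mu+1$ there along the trajectory.

**Lemma 2.** *For every small $\eta>0$ there are a smooth field $v$ pointing into $X$ along $\partial X$, with $\|v\|<1$, polar coordinates $(r,\theta)$ on an open set $U\subset\operatorname{int}X$, and a smooth function $\rho(\theta)\in(\delta,R+\delta+\eta)$ such that:*

1. *Radial curves have speed at most one in $r$, and $r=\|x-x_c\|$ near $S$. The closure of $D=\{r<\rho(\theta)\}$ lies in $U$.*
2. *Every trajectory of $v$ starting in $X$ enters $D$ by time $2\eta$.*
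3. *The tangency orders to $\partial D$ at the distinct points of any trajectory sum to at most $n-1$.*

*Proof.* A Lipschitz domain has a smooth transversal inward field $v$, obtained by a partition of unity. This property survives small perturbations, and the flow $\varphi_t$ maps $X$ into its interior for $t>0$. By Sard's theorem we may assume that $v$ has finitely many zeros near $X$. Rescale $v$ so that its norm and Lipschitz constant are less than one. Then $\|v(\varphi_tx)-v(x)\|\le(e^t-1)\|v(x)\|$, so nonconstant trajectories are injective on time intervals of length $1/2$. Take $\eta<\min(1/4,\delta)$.

*Coordinates.* Let $X_1\subset\operatorname{int}X$ be a compact neighbourhood of $\varphi_\eta(X)$. Each point of $X_1$ is joined to $x_c$ by an interior path of length less than $R+\delta+\eta$: push a shortest path slightly inward with the flow. By compactness, these paths can be chosen in one compact set $X_2\subset\operatorname{int}X$ that is a neighbourhood of $S$.

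Give $\operatorname{int}X$ a complete Riemannian metric that dominates the Euclidean one and equals it on $X_2$. Let $Z$ be the cut locus of $x_c$, and let $U$ be the open metric ball of radius $R+\delta+\eta$ about $x_c$ with $Z$ removed. Geodesic polar coordinates identify $U$ with a star-shaped open set, and $U\supset S\cup(X_1\setminus Z)$.

The cut time is a locally Lipschitz function of the initial direction wherever it is finite (Itoh and Tanaka 2001). Hence $Z$ is a countable union of Lipschitz images of subsets of $\mathbb R^{n-1}$.

*Leaving the cut locus.* Fix distinct times $t_0,\dots,t_n\in[\eta,2\eta]$. For a small polynomial map $P$ of degree at most $n$, put $\chi_P=\mathrm{id}+P$. Where $v(y)\ne0$, the points $\varphi_{t_i}y$ are distinct. By interpolation, the map
$$(y,P)\mapsto\big(\chi_P(\varphi_{t_i}y)\big)_{i=0}^n$$
is then a submersion. The preimage of $Z^{n+1}$ is countably rectifiable of codimension $n+1$, while $y$ has only $n$ coordinates. Its projection to the space of polynomials therefore has measure zero. Almost every $P$ also moves the zeros of $v$ off $Z$.

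Replace $v$ by $(\chi_P)_*v$ for a sufficiently small $P$ with both properties. Every trajectory from $X$ still lies in $X_1$ during $[\eta,2\eta]$, and it is outside $Z$ at some $t_i$. So it meets $U$ by time $2\eta$. By compactness, all these trajectories meet one compact set $C\subset U$ by that time. Choose $\rho$ with $C\cup S\subset D$ and $\overline D\subset U$. This proves (1) and (2). All zeros of $v$ in $X$ lie in $C$.

*Tangencies.* On a thin shell around $\partial D$, replace $g=r-\rho(\theta)$ by $g+P$, where $P$ is now a small real polynomial of fixed high degree. The new zero set is again a radial graph satisfying (1) and (2).

If (3) fails, there are distinct points $y_1$ and $y_i=\varphi_{t_i}y_1$, $2\le i\le k$, and integers $\mu_i\ge1$ with sum $n$, such that
$$v^j(g+P)(y_i)=0\qquad(0\le j\le\mu_i,\ 1\le i\le k).$$
Here $v^j$ denotes repeated differentiation along $v$. These are $n+k$ equations in the $n+k-1$ unknowns $y_1,t_2,\dots,t_k$. By Hermite interpolation they are independent as functions of $P$. For almost every $P$, none of these finitely many systems has a solution. ∎

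**Lemma 3.** *For every small $\eta>0$ there is a smooth field $\kappa$, with $\|\kappa\|\le1$, whose flow preserves $X$ and brings every point of $X$ into $\{r\le\delta-\eta/2\}$ within time $L=2n(R+2\eta)+3\eta$.*

*Proof.* Take the data of Lemma 2 and put $g=r-\rho(\theta)$. Let $\beta:[0,\infty)\to[0,1]$ be smooth and nonincreasing, with $\beta(0)=1$ and $\beta=0$ on $[1,\infty)$. For small $\zeta>0$, define $\Phi$ on the collar $\{0\le g\le\zeta\}$ by
$$\Phi(r,\theta)=\big(r-(\rho(\theta)-\delta+\eta)\,\beta(g/\zeta),\ \theta\big),$$
and let it be the identity on the rest of $X\setminus D$. This is a diffeomorphism from $X\setminus D$ onto $X\setminus\{r<\delta-\eta\}$. In the collar, the image of a trajectory of $v$ has speed at most
$$C_0+(R+2\eta)\left|\tfrac{d}{dt}\beta(g/\zeta)\right|,\tag{1}$$
where $C_0$ does not depend on $\zeta$.

Follow a trajectory from $x\in X\setminus D$ until it first enters $D$. This arc is injective, since otherwise the orbit would be periodic and never enter $D$. By Lemma 2(3), it meets $\partial D$ at finitely many times $t_1<\dots<t_k$, with finite tangency orders $\mu_i$. Except possibly at the two ends of the arc, $g$ has a local minimum at these times, so $\mu_i\ge1$. Hence
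$$\sum_i(\mu_i+1)\le2\sum_i\mu_i+2\le2n.$$

Choose disjoint intervals $I_i$ around the $t_i$, of total length at most $\eta/C_0$, on whose closures the $(\mu_i+1)$-th derivative of $g$ along the trajectory is nonzero. At the right end of $I_k$ the trajectory is in $D$. Both properties persist for starting points near $x$. For small $\zeta$, those trajectories also avoid the collar outside $\bigcup I_i$ until they enter $D$.

By Rolle's theorem, $g$ has at most $\mu_i+1$ monotone pieces on $I_i$. So $\beta(g/\zeta)$ has total variation at most $2n$ along each of these arcs. Since $X\setminus D$ is compact, one $\zeta$ works for all starting points.

By (1) and Lemma 2(2), every trajectory of $\Phi_*v$ reaches $r=\delta-\eta$ within length $2\eta+\eta+2n(R+2\eta)=L$. Normalize $\Phi_*v$ to unit length, and multiply it by a cutoff that equals one outside $\{r<\delta-\eta/2\}$ and vanishes near $\{r\le\delta-\eta\}$. The result is $\kappa$. Near $\partial X$ it is a positive multiple of $v$. ∎

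### 4.2 Energy sufficiency

**Theorem 1.** *For every environment $X\subset\mathbb R^n$ and every $\varepsilon>0$, there are a smooth function $V$ and a smooth field $\kappa$, with $\|\kappa\|\le1$ and flow preserving $X$, such that*
$$0\le V\le2nR+\varepsilon\ \text{ on }X,\qquad \nabla V\cdot\kappa\le-1\ \text{ on }X\setminus S.$$
*Consequently, $h=E_{nom}-E-cV(x)$ is a CBF outside $S$, with the collision-free input $u=v^*\kappa$. If $B\ge2nR+\varepsilon$, a one-branch filter designed for $X$ serves every mission up to $B-2nR-\varepsilon$.*

*Proof.* Take $\kappa$ and $L$ from Lemma 3, and let $\phi_t$ be the flow of $\kappa$. Let $\psi\ge0$ be smooth, supported in $S$ and positive on $\{r\le\delta-\eta/2\}$. For $\lambda>0$, set
$$A(x,t)=\lambda\int_0^t\psi(\phi_{t'}x)\,dt',\qquad W(x)=\int_0^{L+\eta}e^{-A(x,t)}\,dt.$$
Then $W$ is smooth and $0\le W\le L+\eta$. Differentiating along the flow gives
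$$\nabla W\cdot\kappa=\lambda\psi W-1+e^{-A(x,L+\eta)}.$$
By Lemma 3, $A(\cdot,L+\eta)$ is positive on the compact set $X$. For large $\lambda$, the last term is therefore at most $\eta$. Take $V=W/(1-\eta)$ with $\eta$ small.

Outside $S$, the input $v^*\kappa$ gives $\dot h\ge-cv^*+cv^*=0$. For the last claim, follow the mission up to $B-2nR-\varepsilon$, and then follow $\kappa$ until $S$ is reached. Before it is stopped, this curve depends continuously on the mission. ∎

**Proposition 1.** *For all $d,\varepsilon>0$ there is an environment $X\subset\mathbb R^n$ with $R\le d+\varepsilon$ such that, for all large $B$, a one-branch filter serving every mission up to $B-L$ must have $L\ge(2n-1)d$.*

*Proof.* Join a ball slightly larger than $S$, by a thin tube, to a very small thickened torus $T^{n-1}\subset\mathbb R^n$ at distance $d$ from $S$. Then $\pi_1(X)=\mathbb Z^{n-1}$. Suppose that $L<(2n-1)d$.

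For $y\in[0,J]^{n-1}$, let the mission $\gamma_y$ pass through the tube, make $y_i$ turns around the $i$-th circle, and wait. Polygonal approximation with a fixed number of steps makes this family continuous. Take $B$ so large that all these missions are waiting at time $B-L$.

Close the sortie for $\gamma_y$ inside $S$, and let $e(y)\in\mathbb Z^{n-1}$ be its homotopy class. The return has length at most $L$, so $\|e(y)-y\|_\infty\le C$, with $C$ depending only on $X$ and $d$. Choose $J>2C$. The closures of the level sets of $e$ form a finite cover of the cube, and none meets two opposite faces. By Lebesgue's covering theorem, some $y$ lies in $n$ of them.

Uniformly close loops in $X$ are homotopic. By Arzelà–Ascoli, we therefore obtain $n$ limit sorties at $\gamma_y$ with distinct classes. They are initial segments of one curve, which is at the torus at time $B-L$. This curve needs length $d$ to reach $S$, and $2d$ for each later change of class. Hence $L\ge(2n-1)d$, a contradiction. ∎

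## 5 Energy sufficiency over an unknown map

We now work in the plane. We build a long corridor with many doors leading home. The mission inspects a few open doors, to degrees that vary continuously, and the filter has to choose one. If it could use only inspected doors, Sperner's lemma would give a mission near which many different choices occur.

The filter can, however, search for other open doors, and search in different places for different missions. So we cannot rely on hiding a door from all missions at once. The next lemma deals with this difficulty.

### 5.1 Selection with few queries

Fix positive integers $N,K,Q$. For $\omega\subset[N]=\{1,\dots,N\}$, let $\omega_i\in\{0,1\}$ indicate whether $i\in\omega$, and put
$$\Delta_\omega=\Big\{t\in\mathbb R^N_{\ge0}:\ \sum_i t_i=1,\ \operatorname{supp}t\subset\omega,\ |\operatorname{supp}t|\le K+1\Big\}.$$
This is the $K$-skeleton of the simplex with vertex set $\omega$.

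**Lemma 4.** *Suppose labels $\lambda_\omega(t)\in\omega$ are given for all nonempty $\omega$ and all $t\in\Delta_\omega$, and satisfy:*

* **(A)** *Every $t\in\Delta_\omega$ has a neighbourhood in $\Delta_\omega$ on which $\lambda_\omega$ takes at most $K$ values.*
* **(B)** *For every $t$ and $i$, the function $\omega\mapsto\mathbf 1[\lambda_\omega(t)=i]$ on $\{\omega:\omega\supset\operatorname{supp}t\}$ agrees with a real polynomial of degree at most $Q$ in $\omega_1,\dots,\omega_N$.*

*Then $N\le K(Q+1)$.*

*Proof.* Subdivide $\Delta_{[N]}$ barycentrically until, for every $\omega$, each small simplex in $\Delta_\omega$ carries at most $K$ labels. This is possible by (A) and the Lebesgue number lemma, since there are finitely many $\omega$.

For nonempty $\omega$, the labels of the vertices define a simplicial map from the subdivided $\Delta_\omega$ to $\Delta_\omega$. Composing it with the subdivision operator gives a chain map $f^\omega$ from the real simplicial chain complex of $\Delta_\omega$ to itself. It vanishes in degree $K$, because $K+1$ vertices never receive distinct labels. Define
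$$\Lambda(\omega)=\sum_{k=0}^{K-1}(-1)^k\operatorname{tr}f_k^\omega,\qquad\Lambda(\emptyset)=0.$$

By the Hopf trace formula, the alternating sum of traces on chains equals the one on homology. For nonempty $\omega$, the complex $\Delta_\omega$ is connected and has no homology in degrees $1,\dots,K-1$. Hence $\Lambda(\omega)=1$, and for all $\omega$,
$$\Lambda(\omega)=1-\prod_{i=1}^N(1-\omega_i).\tag{2}$$

Now compute the traces directly. The diagonal entry of $f^\omega_k$ at a $k$-face $\sigma$ is a signed count of the small $k$-simplices in $\sigma$ whose vertices receive exactly the labels in $\sigma$. So $\Lambda(\omega)$ is a sum, with signs independent of $\omega$, of terms
$$\prod_{i\in\sigma}\omega_i\ \prod_{i\in\sigma}\mathbf 1[\lambda_\omega(t^i)=i].$$
Here $\sigma\subset[N]$ has between $1$ and $K$ elements, and $(t^i)_{i\in\sigma}$ lists, in any order, the vertices of a top-dimensional small simplex of that face.

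Such a term is zero unless $\sigma\subset\omega$. In that case $\operatorname{supp}t^i\subset\omega$, and (B) applies. Each term thus agrees on all of $\{0,1\}^N$ with a polynomial of degree at most $K+KQ$. A function on $\{0,1\}^N$ has a unique multilinear representation, and passing to it does not increase the degree. The representation (2) has degree $N$. ∎

### 5.2 Environment construction

Given $m\ge1$ and $0<\varepsilon\le B/2$, set
$$a=\frac\varepsilon5,\qquad b=\Big\lceil\frac B{2a}\Big\rceil,\qquad K=mb,\qquad\ell=\frac a{8b(K+1)},$$
$$Q=\Big\lfloor\frac B\ell\Big\rfloor,\qquad N=K(Q+1)+1,\qquad f=\frac a{2b},\qquad q=\frac f{N+1}.$$
Note that $b\ge5$ and $q\le\ell$. Place $x_0$ at the origin and $x_c$ at $(-\delta,0)$. The *skeleton* has three parts.

* The *hall* is the segment from $(0,0)$ to $(2a,0)$.
* The *gallery* starts at $(2a,0)$ and rises to height $a+3\ell$. It then repeats the following $b$ times: left by $f$, down by $a$, left by $f$, up by $a$. Its length exceeds $B$. Its $b$ horizontal pieces at height $3\ell$ are called *floors*.
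* From each floor, $N$ *passages* numbered $1,\dots,N$ descend to the hall. They start at the points dividing the floor into $N+1$ equal parts. Each goes down by $\ell$, right by $q/3$, down by $\ell$, left by $q/3$, and down by $\ell$. Its length is at most $4\ell$.

Let $X_{[N]}$ be the union of the points within sup-norm distance $w$ of the skeleton and the disc of radius $\delta+w$ about $x_c$. The *door* of a passage is its part with height within $w$ of $3\ell/2$. The *middle* of a passage is its part between heights $\ell-w$ and $2\ell+w$. Obtain $X_\omega$ by turning into wall, on every floor, the doors whose numbers are not in $\omega$.

Choose $w<\min(\ell/4,q/10)$ small enough for the following to hold.

* **(G1)** $X_\emptyset$ is simply connected.
* **(G2)** In $X_{[N]}$, a door can be seen only from the middle of its own passage.
* **(G3)** A point at distance $\sigma$ from $x_0$ along the hall and gallery has distance at least $\sigma-a$ from $S$ in $X_\emptyset$.

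Property (G2) holds because of the bends on either side of each door. Properties (G1) and (G3) hold because the skeleton without its doors is a tree, and distances in its thickening converge to distances in the tree as $w\to0$.

For a path with endpoints in $X_\emptyset$, list the doors it crosses, with their directions, and cancel adjacent inverse pairs. Call the result its *word*. By (G1), the word of a sortie is its class in the free group $\pi_1(X_\omega)$, after the sortie is closed inside $S$.

For $t\in\Delta_\omega$, let $\gamma_t$ run at unit speed along the hall and then the gallery, stopping when its length reaches $B$. At passage $i$ of each floor, it enters for the fraction $t_i/\max_jt_j$ of the passage's length, comes back, and continues. This mission lies in $X_\omega$ and depends continuously on $t$. Its excursions have total length at most $b(K+1)\cdot8\ell=a$.

**Lemma 5.** *If $\omega\ne\emptyset$, then $R(X_\omega)\le\varepsilon$. Each $\gamma_t$ never returns to $S$, and at every moment the part already travelled contains a route to $S$ of length at most $\varepsilon$.*

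*Proof.* The mission travels the hall first, and it traverses at least one passage completely on every floor that it passes. From its current position, go back to the last such passage, descend it, and follow the hall. This uses at most two passages, three horizontal pieces, two vertical pieces and the hall. The length is at most $8\ell+3f+4a<4.5a$. Before the first complete passage, simply retracing satisfies the same bound.

The same routes serve all other points of the gallery, and every point of a passage is within $4\ell$ of a floor or the hall. The thickening adds at most $2w$. ∎

**Lemma 6.** *Let $\xi$ be a sortie in $X_\omega$ with empty word. Suppose an initial segment of $\xi$ with empty word ends at a point at distance $\sigma$ from $x_0$ along the hall and gallery. Then $\sigma\le B/2+a$.*

*Proof.* The universal cover of $X_\omega$ is a tree of copies of $X_\emptyset$ joined by doors. A path with empty word lifts to a path with both ends in one copy. Each excursion from that copy leaves and returns through the same side of the same door, so it can be replaced by a segment along that side. The path is therefore at least as long as the distance between its endpoints in $X_\emptyset$.

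Both the initial segment and the remainder of $\xi$ have empty word. By (G3), $B\ge2(\sigma-a)$. ∎

### 5.3 Energy sufficiency

**Lemma 7.** *If $F$ is sensor-based and has at most $m$ branches, then $F(X_\omega,\gamma_t)$ has empty word for some nonempty $\omega$ and some $t\in\Delta_\omega$.*

*Proof.* Suppose not. Let $\lambda_\omega(t)\in\omega$ be the number of the first door in the word of $F(X_\omega,\gamma_t)$. We verify the hypotheses of Lemma 4, which contradicts $N=K(Q+1)+1$.

*(A).* Every door has abscissa at least $a$, and $S$ has abscissa at most $0$. Along any one curve, changing the word between two visits to $S$ therefore costs length at least $2a$. So the initial segments of that curve which are sorties have at most $B/(2a)\le b$ distinct nonempty words.

Fix $\omega$ and $t$, and suppose that label $i$ occurs at points $t^k\to t$. By Arzelà–Ascoli, a subsequence of the corresponding sorties converges to a sortie $\xi$. Uniformly close loops in $X_\omega$ are homotopic, so $\xi$ has a nonempty word whose first door has number $i$. By Definition 3, all such limits are initial segments of $m$ fixed curves. At most $mb=K$ labels can therefore accumulate at $t$. There are finitely many labels, so (A) follows.

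*(B).* Fix $t$. For $\omega\supset\operatorname{supp}t$, let $I(\omega)$ be the set of numbers of the passages whose middles are visited by $F(X_\omega,\gamma_t)$. Distinct middles are at distance at least $2\ell-4w\ge\ell$ from each other in $X_{[N]}$, and at least $\ell$ from $x_0$. Hence $|I(\omega)|\le Q$.

Suppose that $\omega'\supset\operatorname{supp}t$ agrees with $\omega$ on $I(\omega)$. Then the sortie lies in $X_{\omega'}$, and by (G2) each of its points sees the same set in both environments. Since $F$ is sensor-based, the two sorties are equal. In particular, $I(\omega')=I(\omega)$.

The sets $\{\omega'\supset\operatorname{supp}t:\omega'\text{ agrees with }\omega\text{ on }I(\omega)\}$ thus partition the possible $\omega$, and the label is constant on each part. The indicator of a part is a product of at most $Q$ factors of the form $\omega_i$ or $1-\omega_i$. Summing these indicators gives (B). ∎

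**Theorem 2.** *Let $0<\varepsilon\le B/2$, and let $F$ be a sensor-based filter for planar environments with at most $m$ branches. There are an environment $X$ and a mission $\gamma$ such that:*

1. *$R(X)\le\varepsilon$, the mission never returns to $S$, and at every moment the part of it already travelled contains a route to $S$ of length at most $\varepsilon$;*
2. *$F$ does not serve $\gamma$ up to $B/2+\varepsilon$.*

*The boundary of $X$ consists of one circular arc and $O(m^2(B/\varepsilon)^5)$ axis-parallel segments. The fraction $1/2$ is exact: retracing is a sensor-based one-branch filter that serves every mission up to $B/2$.*

*Proof.* Take $X=X_\omega$ and $\gamma=\gamma_t$ from Lemma 7. Lemma 5 gives (1).

Suppose the sortie equals $\gamma$ on $[0,T]$. Stop it at the last moment in $[0,T]$ at which it is not on an excursion. This initial segment has empty word. It ends at distance $\sigma\ge T-a$ along the hall and gallery, since the excursions have total length at most $a$. Lemma 6 gives $T\le B/2+2a<B/2+\varepsilon$, which proves (2).

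There are $O(bN)$ wall segments. Since $Q\le16b^2(K+1)$, we have $bN=O(m^2b^5)$, and $b=O(B/\varepsilon)$. Finally, following $\gamma$ up to $B/2$ and then reversing it uses no sensor and is continuous in $\gamma$. ∎

The proof uses $F$ only on the family $\{X_\omega\}$, so the conclusion holds even for a filter designed for that family. Solving the size bound for $m$ and applying Lemma 1 gives the following.

**Corollary 1.** *Suppose a sensor-based filter serves up to $B/2+\varepsilon$ every mission satisfying condition (1) of Theorem 2, in all such environments with at most $\nu$ wall segments. Then it needs $\Omega(\sqrt\nu\,(\varepsilon/B)^{5/2})$ branches. In the setting of Lemma 1, the number of binary decisions it is allowed must be at least*
$$\tfrac12\log_2\nu-\tfrac52\log_2(B/\varepsilon)-O(1).$$

**Remark 1.** The loss requires both restrictions on the filter. If the same environment $X$ is known, Theorem 1 gives a one-branch filter that serves every mission up to $B-5\varepsilon$, when this is positive. If branching is unrestricted, a filter can turn back when its remaining energy just covers the shortest route in its own trail. It needs no map and serves the missions of Theorem 2 up to $B-\varepsilon$. This is an idealized version of the replanning scheme of Fouad et al. (2023).

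## 6 Application to unicycle-type robots

Lemmas 6 and 7 use the dynamics only through the bound of $B$ on the length of a sortie. They therefore apply to any planar vehicle that spends at least $c$ units of energy per unit distance, including a unicycle that pays for turning.

They do not require exact tracking either. For every sensor-based filter with at most $m$ branches, there is a mission on which the vehicle cannot advance more than $B/2+a$ along the hall and gallery, unless it cuts ahead through a passage. This remains true if the filter slows down, rounds corners or skips the inspections.

For a known map, we use the handle point $y$ at a fixed distance ahead of the unicycle, as Fouad et al. (2023) do. Its velocity can be assigned freely. Let $X$ be a region in which $y$ can move without collision at any heading, and suppose docking occurs when $y\in S$. Suppose also that handle speeds up to $\bar v$ are admissible and consume power at most $\bar{\mathcal P}$. With $V$ and $\kappa$ from Theorem 1,
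$$h=E_{nom}-E-(\bar{\mathcal P}/\bar v)\,V(y)$$
is a smooth CBF outside $S$, because $\dot y=\bar v\kappa(y)$ gives $\dot h\ge0$.

## 7 Conclusions

With a known map, a continuous filter needs an energy reserve proportional to the radius of the environment, and a smooth memoryless barrier attains this. With a map discovered during the mission, a deterministic filter with boundedly many branches can guarantee only what retracing guarantees. The jumps in a replanning-based energy layer therefore cannot all be smoothed away without losing its worst-case advantage.

Theorem 2 makes no claim about typical missions or about the expected performance of randomized filters, and its passages become narrower as the number of branches grows. Two quantitative questions remain open: whether the optimal factor for known maps is $2n-1$, $2n$ or in between, and whether logarithmically many decisions always suffice for unknown maps.
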